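# The Exact Exponent of Workflow Shaping for Tabular Actor–Critic on an Ordered-Visit Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Workflow search reinforcement learning selects an ordering of milestones and passes it to a policy-gradient learner through potential-based reward shaping. We determine how much such a search can achieve in one basic case. The task is to visit $n$ milestones in a hidden order, and a wrong visit ends the episode. The learner is tabular single-epoch PPO with unnormalized advantages, actor step $\eta$, critic step $\alpha$, and advantage trace parameter $\zeta<1$. Potentials are bounded by $\lambda\le1$. These parameters stay fixed as $n$ grows, the batch size is at most $n$, and the discount is at least $1-1/n$.

For every nonnegative nondecreasing potential, we give an explicit formula for the logarithm of the training time, exact up to a factor $1+o(1)$. Write $\kappa=\eta\lambda(1-\zeta)/\alpha$. The best of all bounded potentials needs $\exp((1+o(1))\ln^2n/(2\kappa))$ updates. The linear progress potential of the correct workflow needs $\exp((\frac23+o(1))\sqrt{n\ln^3n/\kappa})$. Finally, when $\eta\lambda\le1$, a geometric head start given to a vanishing fraction of episodes removes the benefit of every bounded potential until the first reward.

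**Keywords:** Reinforcement Learning, Reward Shaping, Workflow Search, Lower Bounds.

## 1. Introduction

Many sparse-reward tasks require milestones to be completed in a particular order. Jiang et al. (2026) search over such orders, called workflows. An outer loop proposes a workflow $w$, and an inner loop runs $M$ updates of proximal policy optimization (PPO) with a shaping potential that measures progress along $w$. The workflow is scored by the expected return $g_M(w)$ of the best checkpoint.

Shaping preserves the optimal return $f$, so a good workflow can only help by reducing the budget at which $g_M(w)$ approaches $f$. The analysis of Jiang et al. bounds $f-g_M(w)$ by the same quantity $C_{\rm ppo}/\sqrt M$ for all workflows. This leaves open how much better the best workflow can be.

The answer depends on a race inside the learner. The potential creates a signal for the actor, while the critic learns to cancel the potential. We show that the critic releases a fixed total amount of signal as it does so. On an ordered-visit task, we then compute how far this amount carries the actor. The analysis concerns the sampled algorithm with constant step sizes.

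The contributions, all for this task and a tabular learner, are as follows:

- **Lower bound.** Every bounded potential, of any sign or shape, faces an explicit barrier. With fixed parameters, no workflow reduces the training time below $n^{\Omega(\ln n)}$.
- **Exact exponent.** For every nonnegative nondecreasing potential, the barrier equals the logarithm of the training time to first order, under the parameter restrictions of the abstract.
- **Workflows.** The linear progress potential of the correct workflow needs stretched-exponential time. A flat potential, which uses no workflow, attains the optimal quasi-polynomial exponent.
- **Head starts.** Suppose $\eta\lambda\le1$ and a fraction $n^{-1/2}$ of episodes receives a geometric head start. Then every bounded potential needs at least $n^{(n-1)/2}$ episodes to find a reward.

## 2. Related Work

**Shaping and initialization.** Ng et al. (1999) proved that potential-based shaping preserves optimal policies. In episodic tasks the terminal potential should be zero (Grześ, 2017). Wiewiora (2003) identified shaping with value initialization, and the actor–critic form of this identity appears in arXiv:2612.19654, Proposition 7.1. We use that identity as our starting point. Müller and Kudenko (2025) showed, by examining the first Q-learning updates and by experiment, that the offset of a potential matters. Our comparison of flat and linear potentials quantifies a related effect over a whole actor–critic run.

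**Complexity of shaped learning.** Koenig and Simmons (1996) showed that initial values and reward representation can separate polynomial from exponential search time for Q-learning. Our practice of charging progress to changes in the value table follows their style of argument. Gupta et al. (2022) proved gains from shaping for a modified optimistic model-based algorithm. Cheng et al. (2021) obtained gains by shortening the effective horizon.

**Lower bounds for policy gradients.** Agarwal et al. (2021) exhibited exponentially small gradients on a chain. Li et al. (2021) proved exponential lower bounds for softmax policy gradient. Both use exact gradients, which do not depend on the potential. Broad restart distributions are a standard remedy for poor exploration (Kakade and Langford, 2002). Theorem 3 shows that a rapidly decaying one can be very harmful under shaping.

In summary, the equivalence results explain where a potential enters the learner, and the exact-gradient bounds describe a setting where it has no effect. To our knowledge, the literature gives no matching exponents for a shaped actor–critic whose two step sizes are comparable.

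## 3. Problem Formulation

The **ordered-visit task** has states $0,\dots,n-1$, actions $1,\dots,n$, and a hidden permutation $w^\star$, with $n\ge3$. In state $i$ the correct action is $w^\star_{i+1}$, and it leads to $i+1$. Reaching $n$ pays reward 1 and ends the episode. Any wrong action ends the episode with reward 0. The discount is $\gamma\in(0,1]$. Episodes start at 0, except in Theorem 3.

Let $p_i$ be the probability that a policy acts correctly in state $i$. Its success probability is $P(\pi)=\prod_ip_i$, and its return is $J(\pi)=\gamma^{n-1}P(\pi)$. The optimal return is $f=\gamma^{n-1}$.

A **potential** is a vector $\Phi\in[-\lambda,\lambda]^n$, extended by zero at termination. The shaping weight is absorbed into $\Phi$, so the shaped reward is $r+\gamma\Phi(s')-\Phi(s)$. We call $\Phi$ **monotone** if $0\le\Phi_0\le\dots\le\Phi_{n-1}$.

Let $\pi_m$ be the policy after $m$ updates. We study three quantities:

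- $\tau_0$, the first update whose batch contains a reward;
- $\tau_1$, the first $m$ with $P(\pi_m)\ge1-1/n$;
- $g_M=\mathbb E[\max_{1\le m\le M}J(\pi_m)]$, the fixed-budget target of Jiang et al.

## 4. Methodology

### 4.1. Inner Loop: Tabular Actor–Critic

Each state $i$ has softmax logits $\theta_i\in\mathbb R^n$ and a critic value $\hat V_i$, all initially zero. An update samples $K$ independent episodes. It computes generalized advantage estimates $\hat A$ from the shaped reward, with trace parameter $\zeta\in[0,1]$ (Schulman et al., 2016). It then sets

$$
\hat V_i\leftarrow\hat V_i+\frac\alpha K\sum_{\text{visits to }i}\hat A,\qquad
\theta_i\leftarrow\theta_i+\frac\eta K\sum_{\text{visits to }i}\hat A\,\big(e_a-\pi(\cdot\mid i)\big). \tag{1}
$$

Here $a$ is the action taken, $0<\alpha\le1$, and $\eta>0$. This is one gradient step on the PPO objective (Schulman et al., 2017), since clipping is inactive at the sampling policy.

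### 4.2. Shaping as Initialization

Put $V=\hat V+\Phi$, so that $V$ starts at $\Phi$. At a visit to state $i$ we have $\hat A=u-v$, where $v=V_i$ and

$$
u=\begin{cases}0&\text{if the action is wrong},\\ 1&\text{if it is correct and }i=n-1,\\ \gamma[(1-\zeta)v'+\zeta u']&\text{otherwise.}\end{cases} \tag{2}
$$

Primes refer to the next visit in the episode. The last case is the recursion $\hat A=\gamma v'-v+\gamma\zeta\hat A'$.

Write $\langle\cdot\rangle_i$ for $1/K$ times the sum over all visits to $i$ in the updates made so far. Define

$$F_i=\langle v\rangle_i,\qquad X_i=\langle u\rangle_i .$$

### 4.3. The Barrier of a Potential

Let $\ell=\ln n$. For $0\le i<k\le n$, define

$$
W_{i,k}=\frac{\eta(1-\zeta)}{\alpha}\sum_{j=i+1}^{k-1}\gamma^{j-i}|\Phi_j|,\qquad
\mathcal B_x(\Phi)=\max_{1\le k\le n}\sum_{i<k}(x-W_{i,k})_+ . \tag{3}
$$

The **barrier** is $\mathcal B=\mathcal B_\ell$. Informally, the correct logit at state $i$ must rise by about $\ell$, and the states before $k$ can supply only $W_{i,k}$ of that rise. The barrier is the largest total shortfall.

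## 5. Convergence Analysis

In the **fixed-parameter regime**, $\alpha$, $\eta$, $\zeta<1$ and $\lambda\in(0,1]$ are fixed, $n$ is sufficiently large, $K\le n$, and $1-1/n\le\gamma\le1$. Constants $c,C$ and $O(\cdot)$ then depend only on the fixed parameters. Note that $\gamma^n\ge1/4$.

**High-level proof sketch.** (i) The total signal at a state is determined by how far the downstream critic values have fallen. (ii) This caps the correct logit and gives the lower bound. (iii) A convex function of the log-odds shows that almost all of the signal becomes policy improvement. (iv) Hence the first state with appreciable critic value is always reached with probability at least about $e^{-\mathcal B}$. (v) Polynomially many such visits solve the task.

**Scope of the assumptions.** The bounds concern the learner. Trying actions in turn solves the task in at most $n^2$ episodes. We make no claim about function approximation, advantage normalization, or adaptive optimizers such as Adam. Complete proofs are in Appendix A.

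### 5.1. Key lemmas

**Lemma 1 (Conservation of signal).** *Fix any sequence of episodes. Every $V_i$, $u$ and $v$ is a linear combination of the entries of $\Phi$ and the final reward, with nonnegative coefficients summing to at most one. Moreover,*

$$F_i=X_i+(\Phi_i-V_i)/\alpha. \tag{4}$$

*If all episodes start at 0, then for $i<k\le n$,*

$$X_i=\frac{1-\zeta}{\alpha}\sum_{j=i+1}^{k-1}\gamma^{j-i}(\Phi_j-V_j)+\gamma^{k-1-i}X_{k-1}. \tag{5}$$

The next three lemmas assume the fixed-parameter regime and $\Phi\ge0$, so that $u,v\in[0,1]$. Fix a state and omit its index. Let $\theta_*$ be the correct logit, and let $b$ range over wrong actions. Set

$$
L=\ln\frac p{1-p},\qquad \psi=L+e^L,\qquad q=\max_b\frac{\pi(b)}{1-p},\qquad
G=\Big\langle\frac{v\,\mathbf 1_{\rm wrong}}{1-p}\Big\rangle .
$$

Inside $G$, the probability $p$ is the one in force at the visit.

**Lemma 2 (Pathwise progress).** *Every update satisfies $\Delta\theta_b\le\eta q(1-p)\Delta F$ for each wrong $b$, and*

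$$\Delta\psi\ge\frac\eta\alpha\Delta V+\eta\,\Delta G-\eta q\,\Delta F,$$

*where $p,q$ are evaluated before the update.*

Let $\varepsilon=\ell^{-1/4}$, and let $Y$ be the running maximum of $1/(1-p)$. Call a state **$x$-regular** if

$$G\ge(1-\varepsilon)F-2xY/\varepsilon\quad\text{at all times with }Y\le n^4 .$$

**Lemma 3 (Joint concentration).** *For any fixed set $I$ of states and any $x>0$, the probability that no state of $I$ is $x$-regular is at most $(7\ell e^{-x})^{|I|}$.*

**Lemma 4 (From signal to policy).** *Suppose a state is $x$-regular, with $1\le x\le4\ell$. At all times with $F\le2n^3$:*

*(a) $-\ln p\le\ell+C$;*

*(b) $-\ln p\le(\ell-\eta F)_++C(\varepsilon\ell+x/\varepsilon)$;*

*(c) $-\ln p\le Cx/(\varepsilon F)$, provided $F\ge C(\ell+x/\varepsilon)$.*

### 5.2. Main theorems

**Theorem 1 (Lower bound for every potential).** *Allow any parameters from Sections 3 and 4.1, and put $\ell'=\ell-\ln\ell-1-\eta\lambda/\alpha$. For every potential and every $k$, each policy produced before state $k$ is first reached satisfies*

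$$\prod_{i<k}p_i\le\exp\Big(-\sum_{i<k}(\ell'-W_{i,k})_+\Big). \tag{6}$$

*Consequently,*

$$\Pr(\tau_0\le M)\le MKe^{-\mathcal B_{\ell'}(\Phi)},\qquad g_M\le(MK+1)e^{-\mathcal B_{\ell'}(\Phi)} .$$

**Sketch.** Before $k$ is reached, $X_{k-1}=0$. Lemma 1 then bounds each correct logit deterministically.

**Theorem 2 (Exact exponent).** *In the fixed-parameter regime, for every monotone potential, with probability $1-O(1/n)$,*

$$\ln\tau_0=\big(1+O(\ell^{-1/4})\big)\mathcal B(\Phi),\qquad \ln\tau_1=\big(1+O(\ell^{-1/4})\big)\mathcal B(\Phi).$$

*The constants are uniform in $\Phi$.*

**Sketch.** Behind the first state whose critic value is at least $1/n$, Lemma 1 shows that almost all the potential has been released. Lemmas 3 and 4 turn this into a lower bound on the probability of reaching that state.

**Theorem 3 (Head starts remove the benefit).** *Let the initial state satisfy $\Pr(s_0\ge i)=\rho^i$ for $0\le i\le n-1$. Fix $\delta\in(0,1)$, and assume*

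$$\rho\le1/2,\qquad \alpha\rho\ge n^{-1+\delta},\qquad \eta\lambda\le1 .$$

*For any $K,\gamma,\zeta$ and any potential, with probability $1-O(1/n)$, every policy produced before the first reward has success probability at most*

$$\big(1+O(n^{-\delta})\big)\rho^{n-1}/n .$$

*The constants depend only on $\delta$. The untrained uniform policy already has success probability at least $\rho^{n-1}/n$.*

**Sketch.** Most visits to state $i+1$ begin there. They use up its potential without passing any signal to state $i$.

## 6. Examples

Let $r$ be the length of the longest common prefix of a workflow $w$ and $w^\star$. Define the **linear progress potential** of $w$ by $\Phi_i=\lambda\min(i,r)/n$. It credits the fraction of $w$ followed before the first departure from it. Define the **flat potential** by $\Phi_0=0$ and $\Phi_i=\lambda$ for $i\ge1$. Both are monotone and satisfy the anchoring condition $\Phi_0=0$ of Jiang et al.

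**Corollary 1.** *In the fixed-parameter regime, let $\kappa=\eta\lambda(1-\zeta)/\alpha$. With probability $1-O(1/n)$, both $\ln\tau_0$ and $\ln\tau_1$ are as follows, up to a factor $1+o(1)$.*

| Potential | Logarithm of the training time |
|---|---|
| None | $n\ell$ |
| Linear progress, $\ell\ll r\ll\sqrt{n\ell}$ | $n\ell^2/(2\kappa r)$ |
| Linear progress, $r\ge\sqrt{2n\ell/\kappa}$, including $w=w^\star$ | $\frac23\sqrt{n\ell^3/\kappa}$ |
| Flat | $\ell^2/(2\kappa)$ |
| Any potential bounded by $\lambda$ | at least $\ell^2/(2\kappa)$ |

**The inner budget.** For a monotone potential and fixed $\xi>0$, Theorem 2 gives $g_M/f\to1$ when $\ln M\ge(1+\xi)\mathcal B$. Theorem 1 and (10) below give $g_M/f\to0$ when $\ln M\le(1-\xi)\mathcal B$.

For any bounded potential, a guarantee $f-g_M\le C_{\rm ppo}/\sqrt M$ for this learner therefore needs $C_{\rm ppo}\ge\exp((1-o(1))\ell^2/(4\kappa))$, by Theorem 1. This limits extensions of Lemma 2 of Jiang et al. It does not contradict that lemma, whose assumptions differ from ours.

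**The outer search.** The bound (6) holds on every sample path. Consider any outer loop that chooses bounded potentials adaptively and restarts the learner in each round. In $E$ episodes it finds a reward with probability at most $E\exp(-(1-o(1))\ell^2/(2\kappa))$.

**The initial distribution.** Take $\rho=n^{-1/2}$, fixed $\alpha$, and $\eta\lambda\le1$ in Theorem 3. With probability $1-O(1/n)$, no reward appears in $n^{(n-1)/2}$ episodes. Without these head starts, the flat potential solves the task in $n^{O(\ln n)}$ episodes.

## 7. Conclusion

For tabular actor–critic with fixed parameters on the ordered-visit task, one explicit functional determines the exponent of the training time for every monotone potential. Its optimum is quasi-polynomial, and no other bounded potential improves on it. Linear progress along the correct workflow is far from this optimum, and rare head starts can erase the gain altogether. Whether similar laws hold with normalized advantages or shared neural features remains open.

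## Appendix A. Proofs for Sections 5 and 6

We use two standard facts. The first is Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. The second is that update (1) keeps the sum of the logits at each state equal to zero. By Jensen's inequality, $p\le e^{\theta_*}/n$.

### Proof of Lemma 1

A batch makes $N_i\le K$ visits to state $i$, and

$$V_i\leftarrow(1-\alpha N_i/K)V_i+\frac\alpha K\sum u .$$

Together with (2), this proves the first claim by induction. Summing the critic updates gives $V_i-\Phi_i=\alpha(X_i-F_i)$, which is (4).

If episodes start at 0, the visits to $i+1$ are exactly the successors of the correct visits to $i$. For $i\le n-2$, equations (2) and (4) give

$$X_i=\gamma[(1-\zeta)F_{i+1}+\zeta X_{i+1}]=\gamma\Big[\frac{1-\zeta}\alpha(\Phi_{i+1}-V_{i+1})+X_{i+1}\Big].$$

Iterating yields (5). ∎

### Proof of Lemma 2

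Apart from the factor $\eta/K$, a visit changes $\theta_b$ by $(u-v)(\mathbf 1_{a=b}-\pi(b))$. If $a=b$, then $u=0$ and this is nonpositive. Otherwise it equals $(v-u)\pi(b)\le v\pi(b)$. This proves the first claim. For $S=\sum_be^{\theta_b}$, it follows that $\Delta\ln S\le\eta q(1-p)\Delta F$.

For both correct and wrong visits,

$$(u-v)(\mathbf 1_{\rm correct}-p)=(1-p)(u-v)+v\mathbf 1_{\rm wrong}.$$

Hence $\Delta\theta_*=(1-p)[(\eta/\alpha)\Delta V+\eta\Delta G]$.

Now $L=\theta_*-\ln S$. The function $\psi$ is convex in $L$, with derivative $1+e^L=1/(1-p)$. Thus $\Delta\psi\ge\Delta L/(1-p)$, which gives the second claim. ∎

### Proof of Lemma 3

Sample the episodes one after another, revealing one action at a time. Let $y$ be one of the at most $7\ell$ numbers $2,4,\dots,2^{\lceil4\log_2n\rceil}$.

Define a process $Q_i^y$ that starts at 1. At each visit to $i$ with $1/(1-p)\le y$, multiply it by

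$$\exp\Big(s\Big[1-\varepsilon-\frac{\mathbf 1_{\rm wrong}}{1-p}\Big]\Big),\qquad s=\frac{\varepsilon v}{yK}.$$

Freeze it once it is at least $e^x$.

The numbers $s$ and $p$ are known before the action, and $s/(1-p)\le\varepsilon$. Therefore

$$\mathbb E\exp\Big(-\frac{s\mathbf 1_{\rm wrong}}{1-p}\Big)\le1-s+\frac{s^2}{2(1-p)}\le e^{-(1-\varepsilon)s},$$

and $Q_i^y$ is a supermartingale. For any choice of $(y_i)_{i\in I}$, each action changes at most one factor of $\prod_{i\in I}Q_i^{y_i}$. So the product is also a supermartingale. By Ville's inequality, all its factors freeze with probability at most $e^{-x|I|}$.

Suppose state $i$ violates $x$-regularity at some time, and choose $y\in[Y,2Y]$. Every visit so far had $1/(1-p)\le y$, and $(\varepsilon/y)[(1-\varepsilon)F-G]>x$. So $Q_i^y$ has frozen. A union bound over $(y_i)$ finishes the proof. ∎

### Proof of Lemma 4

From $-\ln p=\ln(1+e^{-L})$ and $\psi=L+e^L$, we have

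$$\frac1{1-p}\le2+\psi_+,\qquad -\ln p\le2+(-\psi)_+,\qquad -\ln p\le\frac2\psi\ \text{ if }\psi>0. \tag{7}$$

First consider times with $Y\le n^4$ and $F\le2n^3$. We prove (a)–(c), together with $q\le\bar q:=n^{-1/2}$, by induction on time. Assume these hold at all earlier times.

**Step 1: Bounds on $p$.** Initially $\psi\ge-\ell$. Summing Lemma 2 and using $V\in[0,1]$ gives

$$\psi\ge-\ell-\eta/\alpha+\eta G-\eta\bar qF. \tag{8}$$

Summing from an intermediate time shows that every earlier value of $\psi$ is at most $\psi+\eta/\alpha+\eta\bar qF$. By (7), $Y\le\psi_++C+\eta\bar qF$.

Insert this bound and regularity into (8). Since $\bar q(1+2\eta x/\varepsilon)\le\varepsilon$ for large $n$,

$$\psi+\frac{2\eta x}\varepsilon\psi_+\ge-\ell+\eta(1-2\varepsilon)F-\frac{Cx}\varepsilon. \tag{9}$$

If $\psi\le0$, then (9) gives $-\psi\le(1-2\varepsilon)(\ell-\eta F)+2\varepsilon\ell+Cx/\varepsilon$. With (7), this proves (b), which is immediate when $\psi>0$.

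If $F\ge C(\ell+x/\varepsilon)$ with $C$ large, the right side of (9) is at least $\eta F/2$. Then $\psi\ge c\varepsilon F/x$, and (7) proves (c).

For (a), use (8) with $G\ge0$ when $F\le\sqrt n$, and use (c) otherwise.

**Step 2: Bound on $q$.** By (c), at all earlier times $1-p\le\min\{1,C\ell^{5/4}/F\}$. Each update has $0\le\Delta F\le1$, so Lemma 2 gives

$$\theta_b\le\eta\bar q\sum(1-p)\Delta F\le C\bar q\,\ell^{9/4}\le1 .$$

Since $e^L\le n^4$, we get $\theta_*=L+\ln S\le5\ell+1$. The logits sum to zero, so Jensen's inequality gives

$$S\ge(n-1)e^{-\theta_*/(n-1)}\ge n/2 .$$

Thus $q=\max_be^{\theta_b}/S\le2e/n\le\bar q$. This closes the induction.

**Step 3: Times with $Y>n^4$.** When $Y$ first exceeds $n^4$, (7) gives $\psi\ge n^4-2$. Lemma 2 with $q\le1$ then keeps $\psi\ge n^4/2$ while $F\le2n^3$. So $-\ln p\le4/n^4$, which implies (a)–(c). ∎

### Proof of Theorem 1

Fix $i<k$ and a time before $k$ has been reached. Split $\Phi=\Phi^+-\Phi^-$ into its positive and negative parts. Use superscripts $\pm$ for quantities computed from $\Phi^\pm$ on the same episodes. These are nonnegative. No reward has occurred, so $u=u^+-u^-$ and $v=v^+-v^-$.

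We have $X^\pm_{k-1}=0$. Lemma 1 therefore gives

$$\eta(X_i^++X_i^-)\le W_{i,k},\qquad \eta F_i^\pm\le\eta X_i^\pm+\eta\Phi_i^\pm/\alpha .$$

Put $D=W_{i,k}+\eta\lambda/\alpha$. Then both $\eta(X_i^++F_i^-)$ and $\eta F_i^+$ are at most $D$.

Apart from the factor $\eta/K$, a correct visit changes $\theta_*$ by $(1-p)(u-v)\le u^++v^-$. A wrong visit changes it by $pv\le pv^+$. Hence

$$\theta_*\le D+p_{\max}D,$$

where $p_{\max}$ is the largest earlier value of $p_i$.

Suppose $W_{i,k}\le\ell'$, so that $D\le\ell-\ln\ell-1$. If $p_{\max}\le1/\ell$, then $\theta_*\le D+1$, and $p_i\le e^{D+1}/n\le1/\ell$. Initially $p_i=1/n$, so induction shows that this bound persists. It gives $-\ln p_i\ge\ell'-W_{i,k}$. If $W_{i,k}>\ell'$, use $p_i\le1$. This proves (6).

Now choose $k$ attaining $\mathcal B_{\ell'}$. The probability of reaching $k$ within $M$ updates is at most $MKe^{-\mathcal B_{\ell'}}$. On the complementary event there is no reward, and every checkpoint has success probability at most $e^{-\mathcal B_{\ell'}}$. Both remaining claims follow. ∎

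**Remark (Other actors).** Keep the critic, but allow any actor update that changes each logit at state $i$ by at most $(\eta/K)\sum_{\text{visits to }i}|\hat A|$. The same estimates give $\|\theta_i\|_\infty\le2W_{i,k}+\eta\lambda/\alpha$. Since $p_i\le e^{2\|\theta_i\|_\infty}/n$, inequality (6) holds with summands $(\ell-2\eta\lambda/\alpha-4W_{i,k})_+$. So the $n^{\Omega(\ln n)}$ lower bound extends to all such actors.

### Proof of Theorem 2

**Step 1: A length scale.** Put $\nu=\eta(1-\zeta)/\alpha$. Let $h$ be the largest $k\le n$ with $\nu\sum_{j=1}^{k-1}\Phi_j\le\ell/2$. Since $\Phi\le1$, we have $h\ge c\ell$. Taking $k=h$ in (3) gives $\mathcal B\ge h\ell/2$.

For any $k$, divide the states $i<k$ into blocks indexed by $t=\lfloor(k-1-i)/h\rfloor$. We claim that

$$W_{i,k}\ge t\ell/8\quad\text{in block }t .$$

If $h=n$, only block 0 occurs. If $h<n$, maximality and monotonicity show that any $h$ consecutive entries among $\Phi_1,\dots,\Phi_{n-1}$ sum to more than $\ell/(2\nu)$. The claim then follows from $\gamma^n\ge1/4$.

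**Step 2: The lower bound.** At most $8h$ states have $W_{i,k}<\ell$. Thus

$$\mathcal B_{\ell'}\ge\mathcal B-8h(\ell-\ell')=\big(1-O(\ln\ell/\ell)\big)\mathcal B. \tag{10}$$

Apply the last paragraph of the proof of Theorem 1 with $M=\lfloor e^{\mathcal B_{\ell'}}/(nK)\rfloor$. With probability at least $1-1/n$, both $\tau_0$ and $\tau_1$ exceed $M$. This suffices, because $\ln(nK)\le2\ell$ and $\mathcal B\ge c\ell^2$.

**Step 3: A good event.** Call a state *good* if it is $\sqrt\ell$-regular, and *bad* otherwise. Let $\mathcal E$ be the event that:

- every state is $4\ell$-regular;
- every interval of $h$ states contains at most $C_1h/\sqrt\ell$ bad states.

For large $n$ we have $7\ell e^{-\sqrt\ell}\le e^{-\sqrt\ell/2}$. Lemma 3 gives

$$\Pr(\mathcal E^c)\le7\ell n^{-3}+n2^he^{-C_1h/2}.$$

Since $h\ge c\ell$, this is $O(1/n)$ for a large enough constant $C_1$.

**Step 4: Reaching the frontier.** Let $N=X_{n-1}$, the number of rewards divided by $K$. Let $\tau^*$ be the first time with $N\ge n^3$. By Lemma 1 with $k=n$,

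$$N/4-n/\alpha\le F_i\le N+n/\alpha\quad\text{for all }i. \tag{11}$$

In particular, $F_i\le2n^3$ up to and including time $\tau^*$.

At a time before $\tau^*$, define the *frontier* $k$ as the first state with $V_k\ge1/n$. Set $k=n$ if there is none. For $i<k$, Lemma 1 and $X_{k-1}\ge0$ give

$$\eta F_i\ge W_{i,k}-\eta/\alpha .$$

Thus $F_i\ge ct\ell$ in block $t\ge1$.

On $\mathcal E$, we bound $\sum_{i<k}(-\ln p_i)$ in four parts. Let $C_2$ be a large constant, and recall that $\sum_{t\le n}1/t=O(\ell)$.

1. *Good states with $t\le C_2$.* By Lemma 4(b), each contributes at most $(\ell-W_{i,k})_++C\ell^{3/4}$. The total is at most $\mathcal B+Ch\ell^{3/4}$.
2. *Good states with $t>C_2$.* By Lemma 4(c), each contributes at most $C\ell^{-1/4}/t$. The total is at most $Ch\ell^{3/4}$.
3. *Bad states with $t\le C_2\ell^{1/4}$.* There are at most $Ch\ell^{-1/4}$ of them. By Lemma 4(a), the total is at most $Ch\ell^{3/4}$.
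4. *Bad states with $t>C_2\ell^{1/4}$.* By Lemma 4(c) with $x=4\ell$, each contributes at most $C\ell^{1/4}/t$. A block contains at most $C_1h/\sqrt\ell$ of them. The total is at most $Ch\ell^{3/4}$.

So on $\mathcal E$, every policy before $\tau^*$ reaches the frontier with probability at least

$$d=\exp(-\mathcal B-Ch\ell^{3/4}).$$

**Step 5: Counting visits.** Call an update a *hit* if its first episode reaches the current frontier. The quantity $N+\sum_iF_i$ never decreases, and a hit raises it by at least $1/(nK)$. It is at most $3n^4$ through time $\tau^*$. So there are at most $3n^6$ hits by that time.

Let $\sigma$ be the earlier of $\tau^*$ and the first time at which the probability of reaching the frontier is below $d$. This is a stopping time. Each update up to $\sigma$ is a hit with conditional probability at least $d$, so $d\,\mathbb E\sigma\le3n^6$.

On $\mathcal E$ we have $\sigma=\tau^*$. By Markov's inequality, with probability $1-O(1/n)$,

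$$\ln\tau^*\le\ln(3n^7/d)\le\big(1+O(\ell^{-1/4})\big)\mathcal B .$$

Clearly $\tau_0\le\tau^*$. At time $\tau^*$, (11) gives $F_i\ge n^3/5$ for every $i$. On $\mathcal E$, Lemma 4(c) gives $-\ln P(\pi)\le C\ell^{5/4}/n^2\le1/n$. Hence also $\tau_1\le\tau^*$. ∎

### Proof of Theorem 3

Here constants depend only on $\delta$, and we may assume $n$ is large. Use bars for quantities computed on the same episodes from $|\Phi|$, with the final reward set to zero. Then $\bar u,\bar v\in[0,\lambda]$, and (4) gives $\bar F_i\le\bar X_i+\lambda/\alpha$. Before the first reward, $|u|\le\bar u$ and $|v|\le\bar v$.

Put $z=6/\delta$ and

$$Z_i=\bar X_i+\langle\bar v\,\mathbf 1_{\rm correct}\rangle_i .$$

Let $\sigma$ be the earlier of $\tau_0$ and the first time at which some $Z_i$ exceeds $\lambda z$. One update raises $Z_i$ by at most $2\lambda$. So through time $\sigma$,

$$\bar F_i+\bar X_i\le C\lambda/\alpha. \tag{12}$$

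**Step 1: Policies before $\sigma$.** Separating correct and wrong visits as in Theorem 1 gives

$$\theta_*\le\eta Z_i+\eta p_{\max}\bar F_i\le z+Cp_{\max}/\alpha. \tag{13}$$

Since $1/(\alpha n)\le n^{-\delta}$, induction gives $p_i\le p^\circ:=e^{z+1}/n$ for all $i$.

Let $d_i$ be the probability that an episode visits $i$. As $p^\circ/\rho\le C\alpha n^{-\delta}$,

$$\rho^i/2\le d_i\le\sum_{j\le i}\rho^j(p^\circ)^{i-j}\le\big(1+O(n^{-\delta})\big)\rho^i. \tag{14}$$

Given that an episode visits $i+1$, it came from $i$ with probability

$$d_ip_i/d_{i+1}\le\beta:=4p^\circ/\rho\le C\alpha n^{-\delta}.$$

Given that it visits $i$, it acts correctly there with probability at most $p^\circ\le\beta$.

**Step 2: Little signal passes.** After division by $\lambda$, each of the two terms of $Z_i$ is bounded by a sum $\sum_eI_e\xi_e$ over episodes, defined as follows.

- For $\langle\bar v\mathbf 1_{\rm correct}\rangle_i$, let $\xi_e=\bar v/(\lambda K)$ at the visit to $i$. Let $I_e$ indicate a correct action there.
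- For $\bar X_i$ with $i<n-1$, let $\xi_e=[(1-\zeta)\bar v+\zeta\bar u]/(\lambda K)$ at the visit to $i+1$. Let $I_e$ indicate arrival from $i$. Note that $\bar X_{n-1}=0$.

Set $\xi_e=0$ if the relevant visit does not occur. In both cases $\xi_e\in[0,1]$, and (12) gives $\sum_e\xi_e\le C/\alpha$ through update $\sigma$.

Conditional on earlier episodes and on any positive value of $\xi_e$, we have $\Pr(I_e=1)\le\beta$. In the second case this uses the Markov property: the continuation from $i+1$ is independent of how that state was entered.

For $s>0$, convexity gives $e^{s\xi}-1\le e^s\xi$ on $[0,1]$. Hence

$$\exp\Big(s\sum_eI_e\xi_e-\beta e^s\sum_e\xi_e\Big),$$

stopped after update $\sigma$, is a supermartingale. Take $e^s=n^\delta$, so that $\beta e^s\sum_e\xi_e\le C$. By Ville's inequality, $\sum_eI_e\xi_e$ exceeds $z/2$ with probability at most $e^Cn^{-3}$.

A union bound over the at most $2n$ sums shows that $\sigma=\tau_0$ with probability $1-O(1/n)$.

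**Step 3: The last state.** Before the first reward, $Z_{n-1}=0$. The first inequality in (13) then gives $p_{n-1}\le(1+O(n^{-\delta}))/n$. The success probability is $d_{n-1}p_{n-1}$, so (14) proves the upper bound.

The uniform policy succeeds whenever it starts at $n-1$ and acts correctly there. This has probability $\rho^{n-1}/n$. ∎

### Proof of Corollary 1

**Any potential.** We have $W_{i,n}\le\kappa(n-1-i)$. For large $n$,

$$\sum_{i<n}(\ell'-W_{i,n})_+\ge\sum_{j=0}^{n-1}(\ell'-\kappa j)_+\ge\frac{\ell'^2}{2\kappa}.$$

Theorem 1 gives the last row of the table. For the other rows, Theorem 2 reduces the claim to computing $\mathcal B$. If $\Phi=0$, then $\mathcal B=n\ell$.

**Flat potential.** Write $j=k-1-i$. If $j\ge4\ell/\kappa$, then $W_{i,k}\ge\ell$. Otherwise $W_{i,k}=(1-o(1))\kappa j$. Summing gives $\mathcal B=(1+o(1))\ell^2/(2\kappa)$.

**Long common prefix.** Let $s=\sqrt{2n\ell/\kappa}\le r$. Uniformly for $i<k\le s$,

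$$W_{i,k}=\ell(k^2-i^2)/s^2+o(\ell).$$

With $y=k/s$, the sum in (3) equals $s\ell\,(y-\frac23y^3+o(1))$. Its maximum is $(\sqrt2/3+o(1))s\ell$, attained near $y=1/\sqrt2$.

Now take $k>s$, and put $s'=\lfloor s\rfloor$. Monotonicity gives $W_{k-j,k}\ge W_{s'-j,s'}$ for $1\le j\le s'$. These terms contribute at most $(1/3+o(1))s\ell$. Each remaining term is $o(\ell)$, and at most $8h=O(s)$ of them are nonzero. Therefore

$$\mathcal B=\Big(\frac{\sqrt2}3+o(1)\Big)s\ell=\Big(\frac23+o(1)\Big)\sqrt{n\ell^3/\kappa}.$$

**Short common prefix.** Let $H=n\ell/(\kappa r)$. The assumptions give $r=o(H)$ and $H=o(n)$. With $j=k-1-i$,

$$(1-o(1))\,\ell\,\frac{(\min(j,2H)-r)_+}{H}\le W_{i,k}\le\frac{\ell j}H .$$

The left inequality bounds every sum in (3) by $(1+o(1))\ell H/2$. The right inequality shows that $k=n$ attains this value. Hence $\mathcal B=(1+o(1))\,n\ell^2/(2\kappa r)$. ∎
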